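\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hb}{\hat{\beta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Pathological Regimes for Ridge and Logistic Regression]{The Structure of Pathological Regularization Regimes for Ridge and Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pathological regularization regime of a regression coefficient is the set of $\ell^2$-penalties that reverse its sign. Wiesmann and Larsen determined it for ridge regression with two binary features. We extend their theorem to arbitrary canonical links, including logistic regression, with an algebraic criterion and a closed formula for the regime. This proves their conjecture on Simpson's paradox. For $p$ binary features the two models behave very differently. A ridge regime has at most $\lfloor p/2\rfloor$ connected components, and every choice of at most $p-1$ rational endpoints occurs up to scale. For logistic regression, the largest possible number of components is $2^{\Theta(p^2)}$, and it is NP-hard to decide whether the regime is non-empty.
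\end{abstract}

\maketitle

\section{Introduction}

An $\ell^2$-penalty is meant to shrink the coefficients of a classifier, but it can also change their signs. A feature that raises the predicted risk in the unpenalized model then lowers it in the penalized one. Wiesmann and Larsen \cite{WL} call the set of penalties at which this happens the \emph{pathological regularization regime}. Their main theorem treats ridge regression on a $2\times2\times2$ contingency table: the regime is non-empty exactly when a polynomial inequality holds, and it is then an explicit half-line $(\gamma,\infty)$.

That theorem is restricted to the squared loss and to two features. For logistic regression, \cite{WL} gives numerical experiments and a conjecture. For more features, it observes that regimes can be bounded or disconnected. In this paper we remove each restriction, and then determine how complicated the regime becomes when both are removed together.

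\subsection{Illustrating Example}

Consider the Florida sentencing data of Radelet \cite{Rad}, which is also used in \cite{WL}.
\begin{center}
\begin{tabular}{ccrr}
\toprule
&&\multicolumn{2}{c}{Death penalty}\\
Victim ($X_1$)&Defendant ($X_2$)&No&Yes\\
\midrule
White&White&132&19\\
White&Black&52&11\\
Black&White&9&0\\
Black&Black&97&6\\
\bottomrule
\end{tabular}
\end{center}
Encode ``Black'' and ``Yes'' by $1$, and fit a logistic regression with intercept and penalty $\frac c2\|\beta\|^2$. For small $c$ the coefficient of $X_2$ is positive, in agreement with both groups of victims. Although we have no formula for the estimate, Theorem~\ref{thm:two} shows that this coefficient is negative exactly when
\[
c>\frac{112\cdot\frac{1370}{14986}-6}{\log\frac{1804}{13182}-\log\frac{1370}{13616}}\approx13.78.
\]
For ridge regression with intercept, the threshold is about $146.37$.

Our contributions are the following. Apart from the statement on Simpson's paradox, which needs an intercept, they hold both with and without one.
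\begin{itemize}
\item For two features and any canonical link, we give an if-and-only-if condition and a closed formula for the regime (\S\ref{sec:two}). The main theorem of \cite{WL} is the case of the identity link.
\item We prove the conjecture of \cite{WL} that every Simpson table is pathological for logistic regression (\S\ref{sec:simpson}).
\item For ridge regression with $p$ binary features, the regime has at most $p-1$ finite endpoints, and we realize every rational choice of them up to scale (\S\ref{sec:ridge}).
\item For logistic regression with $p$ binary features, the maximal number of components of the regime is $2^{\Theta(p^2)}$ (\S\ref{sec:count}).
\item Deciding whether a logistic regime is non-empty is NP-hard (\S\ref{sec:hard}). Thus no efficiently checkable criterion covers all $p$, unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

\subsection{Prior Work}

The closest work is \cite{WL}. Ridge coefficients are rational functions of the penalty, and Zhang and McDonald \cite{ZM} study their sign changes from this point of view. We therefore claim no novelty for part (a) of Theorem~\ref{thm:ridge}; the contribution there is the converse for binary data. Owen and Roediger \cite{OR} determine the sign of the unpenalized logistic coefficient of a single feature, and Lemma~\ref{lem:sign} is in the same spirit. It is known that Simpson's paradox forces the marginal and the adjusted least squares slopes to have opposite signs \cite{KD,KC}. We rederive this as one step of Corollary~\ref{cor:simpson}.

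Piecewise linear regularization paths can have exponentially many pieces. This was shown by G\"artner, Jaggi and Maria \cite{GJM} for support vector machines, and by Mairal and Yu \cite{MY} for the lasso, where the maximum is $(3^p+1)/2$. By Theorem~\ref{thm:count}, for large $p$ a single coordinate of the analytic logistic path can change sign far more often than that. Our construction adds one weakly coupled variable at a time, as in \cite{MY}. It multiplies oscillations by composition, as Telgarsky \cite{Tel} does for deep networks. The upper bound is an application of Khovanskii's theorem \cite{Kho}, whose use for sigmoidal models is familiar from \cite{KM}.

Sharma \cite{Sha} recently proved that tuning the lasso penalty against a validation loss is NP-complete, while ridge tuning takes polynomial time. As in that reduction, our penalty sweeps through all truth assignments. We are not aware of earlier bounds of order $2^{\Omega(p^2)}$, or of hardness results for sign reversal, for $\ell^2$-regularized logistic regression.

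\section{Preliminaries}

We fix notation for the data (\S\ref{sec:data}), the models (\S\ref{sec:models}) and the regimes (\S\ref{sec:regimes}).

\subsection{Data}\label{sec:data}

A \emph{table} with $p$ features is a non-zero array of non-negative integers $d_{y,x}$, indexed by a label $y\in\{0,1\}$ and a \emph{cell} $x\in\{0,1\}^p$. The \emph{weight} of the cell $x$ is $d_{0,x}+d_{1,x}$, and its \emph{frequency} is $d_{1,x}$ divided by the weight. Listing the $N$ observations $(y_j,x_j)$ gives a response $Y\in\{0,1\}^N$ and a design matrix $X\in\{0,1\}^{N\times p}$. In intermediate steps we allow real entries $d_{y,x}\ge0$, and sums over observations are then weighted accordingly. When an intercept is fitted, we assume that both labels occur.

\subsection{Ridge and Logistic Regression}\label{sec:models}

A \emph{mean function} is a $C^1$ function $\mu\colon\R\to\R$ with $\mu'>0$ whose range contains $(0,1)$. Let $g=\mu^{-1}$ be the link and let $b$ be an antiderivative of $\mu$. For $c>0$, the estimate $(\hb_0(c),\hb(c))$ minimizes
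\[
F_c(\beta_0,\beta)=\sum_{j=1}^N\bigl(b(\eta_j)-y_j\eta_j\bigr)+\frac c2\|\beta\|^2,
\qquad \eta_j=\beta_0+\beta\cdot x_j .
\]
We call $\beta_0+\beta\cdot x$ the \emph{predictor} of the cell $x$. In the model without intercept, $\beta_0$ is fixed at $0$.

Ridge regression is the case $\mu(\eta)=\eta$, with the same $c$ as in \cite{WL}. Logistic regression is the case $\mu(\eta)=\sigma(\eta):=1/(1+e^{-\eta})$, with $b(\eta)=\log(1+e^\eta)$. The logistic parameter of \cite{WL} is our $c/(2N)$.

The Hessian of $F_c$ is positive definite, and $F_c$ is coercive because $b$ lies above its tangents. (With an intercept, use two tangents whose slopes lie on either side of the mean label.) So the minimizer exists and is unique. With $f_j=\mu(\eta_j)$, it is characterized by the \emph{score equations}
\begin{equation}\label{eq:score}
\sum_j(y_j-f_j)=0,\qquad \sum_jx_{j,l}(y_j-f_j)=c\beta_l\quad(l=1,\dots,p),
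\end{equation}
where the first equation is replaced by $\beta_0=0$ if there is no intercept. By the implicit function theorem, the minimizer is continuous in $c$ and in the entries of the table, and it is real analytic if $\mu=\sigma$. Multiplying the table by $K$ turns the path $\hb(c)$ into $\hb(c/K)$.

With an intercept, let $m$ be the mean label and $\bar x$ the mean row of $X$. Without one, let $m=\mu(0)$ and $\bar x=0$. In both cases put
\[
\tilde x_j=x_j-\bar x,\qquad S=\sum_j\tilde x_j\tilde x_j^\top,\qquad r=\sum_j(y_j-m)\tilde x_j .
\]

\subsection{Pathological Regularization Regimes}\label{sec:regimes}

A \emph{trend indicator} of the feature $X_i$ is the fitted value at $X_i=0$ minus the fitted value at $X_i=1$, with the other features held fixed \cite{WL}. Since $\mu$ is increasing, its sign is $-\sgn\hb_i(c)$.

\begin{definition}
Let $s_i=\lim_{c\downarrow0}\sgn\hb_i(c)$. The \emph{pathological regularization regime} of the $i$th coefficient is
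\[
\A_i=\{c>0: s_i\hb_i(c)<0\}.
\]
\end{definition}

In every setting below, we show that $\hb_i$ vanishes identically or has finitely many zeros, so $s_i$ exists.

\begin{remark}\label{rem:convention}
In \cite{WL}, regimes are indexed by the feature held fixed. Also, the reference trend there is the sign of the limit of a trend indicator as $c\downarrow0$, rather than the limit of its sign. The two agree whenever the limit of the indicator is non-zero, that is, whenever there is a trend to reverse. We check that such a non-zero limit exists for Simpson tables and for all tables that we construct.
\end{remark}

\section{Main Results}

We first describe the regime for two features and any mean function (\S\ref{sec:two}), and apply this to Simpson's paradox (\S\ref{sec:simpson}). We then treat ridge regression with any number of features (\S\ref{sec:ridge}).

\subsection{Existence and Description for Arbitrary Links}\label{sec:two}

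Let $p=2$ and $\{i,k\}=\{1,2\}$. Define
\[
\Delta_i=S_{kk}r_i-S_{12}r_k,\qquad
G(t)=g\bigl(m+(1-\bar x_k)t\bigr)-g\bigl(m-\bar x_kt\bigr).
\]
The function $G$ is defined on an open interval around $0$. It is continuous and strictly increasing, and $G(0)=0$. The next lemma rests on the fact that, once $\beta_i$ is set to zero, the fitted values are affine in $X_k$ whatever the link is.

\begin{lemma}\label{lem:sign}
For each $c>0$, the equation
\begin{equation}\label{eq:t}
r_k-S_{kk}t=c\,G(t)
\end{equation}
has a unique solution $t(c)$, and $\sgn\hb_i(c)=\sgn\bigl(r_i-S_{12}t(c)\bigr)$.
\end{lemma}

\begin{proof}
Let $\alpha$ minimize $F_c$ subject to $\alpha_i=0$, and put $t=\mu(\alpha_0+\alpha_k)-\mu(\alpha_0)$. As $X_k$ is binary, the fitted values of $\alpha$ are $f_j=\mu(\alpha_0)+tx_{j,k}$. The equation for the intercept, or $\alpha_0=0$ in its absence, gives $\mu(\alpha_0)=m-\bar x_kt$. Hence $f_j=m+t\tilde x_{j,k}$ and $\alpha_k=G(t)$. For $l=1,2$ we obtain
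\[
\sum_jx_{j,l}(y_j-f_j)=\sum_j\tilde x_{j,l}(y_j-f_j)=r_l-S_{lk}t .
\]
So the score equation for $\alpha_k$ is \eqref{eq:t}. Its solution is unique because $S_{kk}t+cG(t)$ is strictly increasing.

With $R=r_i-S_{12}t$, we have $\nabla F_c(\alpha)=-Re_i$. If $R=0$, then $\alpha$ is the global minimizer and $\hb_i(c)=0$. Otherwise, convexity gives
\[
0>\min F_c-F_c(\alpha)\ge-R\,\hb_i(c).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:two}
For any $2\times2\times2$ table and any mean function, with or without intercept, $\A_i$ is non-empty if and only if
\[
r_i\Delta_i<0 .
\]
In this case $\A_i=(\gamma,\infty)$, where
\[
\gamma=\frac{-\Delta_i}{S_{12}\,G(r_i/S_{12})}.
\]
In particular, when an intercept is fitted, the set of pathological tables does not depend on the mean function.
\end{theorem}

\begin{proof}
If $r_k=0$, then $t(c)=0$ for all $c$. So $\hb_i$ has constant sign, while $r_i\Delta_i=S_{kk}r_i^2\ge0$.

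Now let $r_k\ne0$. Then $S_{kk}>0$. Put $t^*=r_k/S_{kk}$, and let $I$ be the open interval with endpoints $0$ and $t^*$. With an intercept, $m-\bar x_kt^*$ and $m+(1-\bar x_k)t^*$ are the mean labels of the groups $X_k=0$ and $X_k=1$. Without one, they are $\mu(0)$ and the mean label of the group $X_k=1$. In either case they lie in the closure of the open interval $\mu(\R)$, which contains $m$. Hence $G$ is defined on all of $I$.

On $I$, the numbers $r_k-S_{kk}t$ and $G(t)$ have the same sign. As $t$ moves from $t^*$ to $0$, the modulus of the first increases from $0$, and the modulus of the second decreases to $0$. Their quotient therefore increases strictly from $0$ to $\infty$. By \eqref{eq:t}, $t(c)$ runs through $I$ from $t^*$ to $0$ as $c$ runs through $(0,\infty)$.

Thus $r_i-S_{12}t(c)$ is constant or strictly monotone, with limits $\Delta_i/S_{kk}$ at $0$ and $r_i$ at $\infty$. It changes sign if and only if $r_i\Delta_i<0$. It then does so once, at $t=r_i/S_{12}$. Substituting this value in \eqref{eq:t} gives $\gamma$, and Lemma~\ref{lem:sign} gives the description of $\A_i$. The last claim holds because, with an intercept, $S$ and $r$ do not involve $\mu$.
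\end{proof}

\begin{remark}
For ridge regression $G(t)=t$, so $\gamma=-\Delta_i/r_i$. This is the main theorem of \cite{WL} together with its version with intercept. (Without intercept $r_i\ge0$, and the condition in \cite{WL} reads $\Delta_i<0$; the formula for $\gamma$ there presupposes $r_i\neq0$.) If the unpenalized estimate exists and is unique, the proof of Lemma~\ref{lem:sign} also applies at $c=0$ and gives $\sgn\hb_i(0)=\sgn\Delta_i$. Theorem~\ref{thm:two} then holds under either convention of Remark~\ref{rem:convention}.
\end{remark}

\subsection{Simpson's Paradox}\label{sec:simpson}

Let $n_{ua}>0$ and $\pi_{ua}$ be the weight and the frequency of the cell $X_i=u$, $X_k=a$. The table \emph{strictly exhibits Simpson's paradox} for $X_i$ if $\pi_{10}-\pi_{00}$ and $\pi_{11}-\pi_{01}$ have the same non-zero sign, while the corresponding difference after pooling over $X_k$ has the opposite sign. The first assertion below is the conjecture of \cite[\S4.4]{WL}.

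\begin{corollary}\label{cor:simpson}
Every table that strictly exhibits Simpson's paradox for $X_i$ is pathological for logistic regression with intercept. Its regime $\A_i$ is the half-line of Theorem~\ref{thm:two}, and at least one trend indicator of $X_i$ has a non-zero limit as $c\downarrow0$.
\end{corollary}

\begin{proof}
Put $\xi_j=\tilde x_{j,i}-(S_{12}/S_{kk})\tilde x_{j,k}$. This is $x_{j,i}$ minus the mean of $X_i$ in the group $X_k=x_{j,k}$. So for any $v\in\R^N$ with cell means $v_{ua}$,
\begin{equation}\label{eq:xi}
\xi\cdot v=\sum_{a=0}^1w_a(v_{1a}-v_{0a}),\qquad w_a=\frac{n_{0a}n_{1a}}{n_{0a}+n_{1a}}>0 .
\end{equation}
Since $\xi\cdot Y=\Delta_i/S_{kk}$, the number $\Delta_i$ has the sign of the two groupwise differences. The number $r_i$ is a positive multiple of the pooled difference. Hence $r_i\Delta_i<0$, and Theorem~\ref{thm:two} applies.

For the last claim we do not assume that an unpenalized estimate exists. From $\frac c2\|\hb(c)\|^2\le F_c(0)=N\log2$ we get $c\hb(c)\to0$ as $c\downarrow0$. So every limit point $(f_{ua})\in[0,1]^4$ of the fitted values satisfies \eqref{eq:score} with right-hand sides zero. These three equations define a line along which $f_{00},f_{11}$ increase and $f_{01},f_{10}$ decrease. By additivity of the predictor, every limit point also satisfies
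\[
f_{00}f_{11}(1-f_{01})(1-f_{10})=f_{01}f_{10}(1-f_{00})(1-f_{11}).
\]
Along the line and within $[0,1]^4$, the left side strictly increases and the right side strictly decreases. Hence the fitted values converge, and so do the trend indicators $\T_a=f_{0a}-f_{1a}$. In the limit $\xi\cdot f=\xi\cdot Y$, so \eqref{eq:xi} gives $w_0\T_0+w_1\T_1\to-\Delta_i/S_{kk}\ne0$.
\end{proof}

\subsection{Ridge Regression on Larger Tables}\label{sec:ridge}

For $0<\gamma_1\le\dots\le\gamma_l$, put $\gamma_{l+1}=\infty$ and
\[
U(\gamma_1,\dots,\gamma_l)=\bigcup_{j\le l,\ j\text{ odd}}(\gamma_j,\gamma_{j+1}).
\]

\begin{theorem}\label{thm:ridge}
Consider ridge regression with $p\ge2$ binary features, with or without intercept.
\begin{enumerate}
\item[(a)] Let $\gamma_1\le\dots\le\gamma_l$ be the positive roots, with multiplicity, of the polynomial $q_i(c)=e_i^\top\adj(S+cI)\,r$, where $l=0$ if $q_i=0$. Then $l\le p-1$ and $\A_i=U(\gamma_1,\dots,\gamma_l)$. So $\A_i\neq\emptyset$ if and only if $q_i$ has a positive root of odd multiplicity.
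\item[(b)] For any $l\le p-1$ and any rationals $0<\gamma_1\le\dots\le\gamma_l$, there are an integer $K\ge1$ and a table with $\A_1=U(K\gamma_1,\dots,K\gamma_l)$ and $\hb_1(0)\ne0$.
\end{enumerate}
In particular, the maximal number of components of a regime is exactly $\lfloor p/2\rfloor$.
\end{theorem}

\begin{proof}
(a) We have $\hb(c)=(S+cI)^{-1}r$. Hence $\hb_i(c)=q_i(c)/\det(S+cI)$, where the denominator is positive and $\deg q_i\le p-1$.

(b) We first choose cell weights for which $S$ is positive definite and tridiagonal, with all $S_{k,k+1}>0$. Without intercept, give weight $1$ to each of the cells $e_k$ and $e_k+e_{k+1}$. With intercept, give each cell $x$ the weight
\[
p+\sum_{k<p}(2x_k-1)(2x_{k+1}-1)\ge1 .
\]
Then $\bar x_k=\frac12$, $S_{kk}=2^{p-2}p$ and $S_{k,k+1}=2^{p-2}$, and the entries further from the diagonal vanish.

Put $Q(z)=\prod_{j\le l}(z+\gamma_j)$ and $v=Q(S)e_p$. The entries of $v$ are non-negative rationals. Without intercept, give the cell $e_k$ frequency $\varepsilon v_k$ and the other cells frequency $0$. With intercept, give the cell $x$ frequency $\frac12+\varepsilon(x-\bar x)^\top S^{-1}v$. For small rational $\varepsilon>0$, these frequencies lie in $[0,1]$, and in both cases $r=\varepsilon v$.

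Write $Q(z)=Q(-c)+(z+c)Q_c(z)$ with $\deg Q_c\le p-2$. Since $S$ is tridiagonal, the $(1,p)$ entry of $Q_c(S)$ is zero. Therefore
\[
\hb_1(c)=\varepsilon\,Q(-c)\,\bigl((S+cI)^{-1}\bigr)_{1p}
=\varepsilon\,\frac{(-1)^{p-1}\prod_{k<p}S_{k,k+1}}{\det(S+cI)}\prod_{j\le l}(\gamma_j-c).
\]
Multiplying the table by a common denominator $K$ of its entries proves (b).
\end{proof}

\section{Logistic Regression on Larger Tables}

For two features and an intercept, ridge and logistic regression have the same pathological tables. In this section we show how far the two models diverge as $p$ grows, first in the number of components (\S\ref{sec:count}) and then in computational complexity (\S\ref{sec:hard}). Throughout, $\mu=\sigma$ and $b(\eta)=\log(1+e^\eta)$.

\subsection{The Number of Components}\label{sec:count}

For the upper bound we use the following result.

\begin{proposition}[Khovanskii \cite{Kho}]\label{prop:kho}
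Consider $n$ equations in $z\in\R^n$, each given by a real polynomial of degree at most $d$ in $z_1,\dots,z_n,e^{z_1},\dots,e^{z_k}$. The number of solutions with non-singular Jacobian is at most $2^{k(k-1)/2}d^n(nd+1)^k$.
\end{proposition}

\begin{lemma}\label{lem:upper}
Let $d=(p+1)2^p+2$. For any table, $\hb_i$ vanishes identically or has at most
\[
2^{p(p+1)/2}\,d^{\,p+2}\bigl((p+2)d+1\bigr)^{p+1}
\]
zeros in $(0,\infty)$.
\end{lemma}

\begin{proof}
Suppose that $\hb_i$ is not identically zero. As it is analytic, its zeros are isolated. Take any $Z$ of them. For all small $\varepsilon>0$, the equation $\hb_i(c)^2=\varepsilon$ has a solution near each one. By Sard's theorem, we may take $\varepsilon$ to be a regular value of $\hb_i^2$.

Multiply the $p+1$ equations \eqref{eq:score} by $\prod_{x\in\{0,1\}^p}(1+e^{\beta_0+\beta\cdot x})$, and append the equation $\beta_i^2=\varepsilon$. This gives $p+2$ equations in $(\beta_0,\beta,c)$. They are polynomial of degree at most $d$ in these variables and in $e^{\beta_0},\dots,e^{\beta_p}$. Along the path, the Jacobian of the first $p+1$ equations has full rank, and its kernel is the tangent line of the path. By the choice of $\varepsilon$, the differential of the last equation does not vanish on this line. So there are at least $Z$ non-singular solutions, and Proposition~\ref{prop:kho} bounds $Z$.
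\end{proof}

For the lower bound we first allow signs and constant offsets in the predictors. Fix an integer $M\ge2$. For real numbers $a_{k\theta}$, put
\[
\Phi^n_c(u_0,\dots,u_n)=b(u_0)+\frac c2u_0^2+\sum_{k=1}^n\Bigl(cu_k^2+\sum_{\theta=0}^{M-1}|a_{k\theta}|\,b\bigl(\sgn(a_{k\theta})u_k+u_{k-1}+\theta\bigr)\Bigr).
\]
This function is $c$-strongly convex, and its minimizer $\hat u(c)$ is continuous in $c$. We say that a function $\varphi$ \emph{crosses} a level $\lambda$ at least $L$ times if there are $c_0<\dots<c_L$ at which $\varphi-\lambda$ is non-zero with alternating signs.

\begin{lemma}\label{lem:layers}
For every $n\ge1$, the $a_{k\theta}$ can be chosen so that $\hat u_n$ crosses $0$ at least $(M-1)^n$ times.
\end{lemma}

\begin{proof}
For $n=0$, the equation $\sigma(\hat u_0)+c\hat u_0=0$ shows that $\hat u_0$ is not constant, so it crosses some level once. It therefore suffices to prove the following step. If $\hat u_n$ crosses a level $\lambda$ at least $L$ times, then a layer can be added whose coordinate crosses $0$ at least $L(M-1)$ times.

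Let $c_0<\dots<c_L$ witness the crossings. Choose $v_1<\dots<v_M$ so close to $\lambda$ that they lie strictly between $\hat u_n(c_{l-1})$ and $\hat u_n(c_l)$ for every $l$. The $M\times M$ matrix with entries
\[
\sigma(v_j+\theta)=\frac{e^{v_j}}{e^{v_j}+e^{-\theta}}
\]
is a Cauchy matrix with rescaled rows, so it is invertible. Hence there are real numbers $a_\theta$ such that
\[
h(v)=\sum_{\theta=0}^{M-1}a_\theta\,\sigma(v+\theta)\quad\text{satisfies}\quad h(v_j)=(-1)^j\quad(j=1,\dots,M).
\]
In each interval $(c_{l-1},c_l)$, the function $\hat u_n$ first reaches the levels $v_j$ in increasing or in decreasing order of $j$. So $h\circ\hat u_n$ crosses $0$ at least $L(M-1)$ times.

Put $a_{n+1,\theta}=\delta a_\theta$ with $\delta>0$. Fix $c$, and let $u^\delta$ minimize $\Phi^{n+1}_c$. Since $0<\sigma<1$, stationarity gives $\nabla\Phi^n_c(u^\delta_0,\dots,u^\delta_n)=O(\delta)$. By strong convexity, $u_n^\delta\to\hat u_n(c)$ as $\delta\downarrow0$. Stationarity in the last variable reads
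\[
2c\,u^\delta_{n+1}=-\delta\sum_\theta a_\theta\,\sigma\bigl(\sgn(a_\theta)u^\delta_{n+1}+u^\delta_n+\theta\bigr).
\]
It shows first that $u^\delta_{n+1}\to0$, and then that
\[
u^\delta_{n+1}/\delta\longrightarrow-h(\hat u_n(c))/(2c).
\]
The crossings of $h\circ\hat u_n$ are witnessed by finitely many values of $c$, so one small $\delta$ works for all of them.
\end{proof}

All layers use the same $M$ offsets, and these can be produced by $\log_2M$ binary features. Each layer will cost only two further features. This is the source of the quadratic exponent.

\begin{theorem}\label{thm:count}
Let $\Gamma(p)$ be the maximal number of components of $\A_i$ for logistic regression, over all tables with $p$ binary features. Both with and without intercept,
\[
2^{p^2/8-O(p)}\le\Gamma(p)\le2^{5p^2/2+O(p\log p)} .
\]
More precisely, $\Gamma(p)\ge\frac12(2^\kappa-1)^n$ for all positive integers with $\kappa+2n+1\le p$. This lower bound is achieved by tables with positive entries and $\hb_i(0)\ne0$.
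\end{theorem}

\begin{proof}
The left endpoint of each component of $\A_i$ is a positive zero of $\hb_i$. So the upper bound follows from Lemma~\ref{lem:upper}.

For the lower bound, take $M=2^\kappa$ and the numbers $a_{k\theta}$ of Lemma~\ref{lem:layers}. We use $\kappa+2n+1$ features and set any others to zero. Name their coefficients
\[
u_0^+,\qquad u_1^+,u_1^-,\dots,u_n^+,u_n^-,\qquad w_0,\dots,w_{\kappa-1}.
\]
We specify cells by their predictors. For $0\le\theta<M$, let $w(\theta)$ be the sum of those $w_l$ for which $2^l$ occurs in the binary expansion of $\theta$.

The first part of the table has only the label $0$. It gives weight $1$ to the cell $\beta_0+u_0^+$, and weight $|a_{k\theta}|$ to the cell
\[
\beta_0+u_k^{\pm}+u_{k-1}^++w(\theta),
\]
where $\pm$ is the sign of $a_{k\theta}$. Let $H$ be the loss of this part plus the penalty $\frac c2\|\beta\|^2$.

The second part consists of the cells $\beta_0$ and $\beta_0+u_k^++u_k^-$ for $1\le k\le n$, with frequency $\frac12$, and the cells $\beta_0+w_l$, with frequency $\sigma(2^l)$. Each has weight $K$. The loss $b(\eta)-\pi\eta$ of a cell with frequency $\pi\in(0,1)$ is coercive in $\eta$, and is minimal exactly when $\sigma(\eta)=\pi$. Subtracting these minima, we write the loss of the second part as $KP$. Here $P\ge0$, and $P$ vanishes exactly on
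\[
V=\{\beta_0=0,\ u_k^-=-u_k^+\text{ for all }k\geq1,\ w_l=2^l\text{ for all }l\}.
\]
On $V$, the function $H$ equals $\Phi^n_c(u_0^+,\dots,u_n^+)$ plus a constant.

Fix $c$ and let $z_K$ minimize $H+KP$. Then $H(z_K)+KP(z_K)\le\min_VH$. The penalty in $H$ and the cell $\beta_0$ in $P$ show that $z_K$ stays bounded as $K\to\infty$. By the same inequality, every limit point lies in $V$ and minimizes $H$ there. So the fitted value of $u_n^+$ tends to $\hat u_n(c)$. Let $i$ be the index of this coefficient. For large $K$, the path $\hb_i$ crosses $0$ at least $L=(2^\kappa-1)^n$ times.

These crossings are finitely many strict inequalities, so they survive small changes of the table. We may thus make all entries positive. On positive tables the unpenalized estimate exists, is the limit of the path, and is analytic in the entries. Its $i$th coordinate equals $1$ when the frequencies are $\sigma(x_i)$, so it is non-zero on a dense open set. Hence we may also assume that $\hb_i(0)\ne0$ and that the entries are rational. Clearing denominators only rescales $c$.

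At least $L/2$ of the $L+1$ witnesses lie in $\A_i$, and they lie in distinct components. Finally, take $n=\lfloor p/4\rfloor$ and $\kappa=p-2n-1$.
\end{proof}

\subsection{Deciding Whether a Table Is Pathological}\label{sec:hard}

Suppose a table is given as the list of its non-zero entries, written in binary. For ridge regression, the criterion of Theorem~\ref{thm:ridge}(a) can be checked in polynomial time by square-free factorization and Sturm's theorem. To show that logistic regression is different, we make the estimate evaluate a Boolean circuit.

Fix an integer $T\ge40$, and put $\tau=T\log2>27$ and $\Lambda=2^{T+3}$. We create the features $1,\dots,p$ in order. A \emph{form} is a sum of distinct coefficients created so far, excluding $\beta_0$. Feature $k$ comes with a \emph{block} of observations of one of two types.
\begin{itemize}
\item A \emph{threshold} with input form $\ell$ has $2^T$ labels $1$ and one label $0$ in the cell $\beta_0+\beta_k+\ell$.
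\item A \emph{gate} with input forms $\ell,\ell'$ has one label $1$ and three labels $0$ in each of the cells $\beta_0+\beta_k+\ell$ and $\beta_0+\beta_k+\ell'$. If only one input is named, then $\ell'=\ell$ and the counts add.
\end{itemize}
Block $0$ has one observation of each label in the cell $x=0$. The table contains $K_k=\Lambda^{p-k}$ copies of block $k$. From now on, coefficients and forms are evaluated at the estimate for the penalty $c$. Call $\beta_k$ \emph{accurate} at $c$ if $c|\beta_k|\le K_k/4$.

\begin{lemma}\label{lem:gates}
For every $c>0$ we have $|\beta_0|\le1$, and the following hold.
\begin{enumerate}
\item[(a)] Let $z$ be the coefficient of a gate. If $z\ge0$ or $z$ is accurate, then $z\le3-\max(\ell,\ell')$. If $z\le0$ or $z$ is accurate, then $z\ge-3-\max(\ell,\ell')$. In all cases $|z|\le\max(|\ell|,|\ell'|)+3$.
\item[(b)] Let $z$ be the coefficient of a threshold with input $0$. Then $0<z\le\tau+2$. If $z$ is accurate, then $|z-\tau|\le2$.
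\item[(c)] If feature $p$ is a threshold with input $\ell$, then $\sgn\beta_p=\sgn(\tau-\beta_0-\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_k$ be the sum of $\sigma(\eta_j)-y_j$ over one copy of block $k$. Only the blocks $k,\dots,p$ enter the score equation for $\beta_k$. Those after block $k$ contain at most $(2^T+1)K_k/(\Lambda-1)\le K_k/4$ observations, and each contributes at most $1$ in modulus. With an intercept this gives $|2\sigma(\beta_0)-1|\le\frac14$, so $|\beta_0|\le1$ in both models. For $k\ge1$ it gives
\begin{equation}\label{eq:block}
|\rho_k+c\beta_k/K_k|\le\tfrac14 .
\end{equation}
Hence $\rho_k\le\frac12$ if $\beta_k$ is non-negative or accurate, and $\rho_k\ge-\frac12$ if $\beta_k$ is non-positive or accurate.

(a) With $\eta=\beta_0+z+\max(\ell,\ell')$, we have $4\sigma(\eta)-2\le\rho_k\le8\sigma(\eta)-2$. So $\rho_k\le\frac12$ implies $\eta\le2$, and $\rho_k\ge-\frac12$ implies $\eta\ge-2$.

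(b) With $\eta=\beta_0+z$, we have $\rho_k=1-(2^T+1)/(1+e^\eta)$. So $\rho_k\le\frac12$ implies $\eta\le\tau+1$, and $\rho_k\ge-\frac12$ implies $\eta\ge\tau-1$. The second implication also rules out $z\le0$.

(c) The last score equation is $(2^T+1)\sigma(\beta_0+\beta_p+\ell)-2^T+c\beta_p=0$. Its left side is increasing in $\beta_p$, and at $\beta_p=0$ it has the sign of $\beta_0+\ell-\tau$.
\end{proof}

\begin{theorem}\label{thm:hard}
For logistic regression, with or without intercept, it is NP-hard to decide whether a given table satisfies $\A_p\ne\emptyset$.
\end{theorem}

\begin{proof}
We reduce from satisfiability of circuits built from two-input NOR gates. Let the circuit have $n$ inputs and $\nu\geq1$ gates. Put $T=5\nu+40$, so that $\tau>3\nu+27$. Let $K=\Lambda^{2n+\nu+1}$, and let $J$ be the least integer with $4^J\ge4^{n+7}K$. Create features in the following order.
\begin{enumerate}
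\item Create a threshold with input $0$, and call its coefficient $C_0$. For $j=0,\dots,J-1$, create two gates with input $C_j$ and let $B_j$ be the sum of their coefficients; then create two gates with input $B_j$ and let $C_{j+1}$ be their sum.
\item Create a gate $v$ with input $C_J$, and put $A_{n+2}=v+C_J$.
\item For $k=n+1,\dots,2$, create a gate $u_k$ with input $A_{k+1}$ and a gate $w_k$ with inputs $A_{k+1},u_k$. Put $A_k=C_k+w_k$.
\item Create one gate for each NOR gate, wired as in the circuit, with $A_2,\dots,A_{n+1}$ in place of the circuit inputs. Let $f$ be the coefficient of the output gate.
\item Create a threshold with input $f$. This is feature $p$.
\end{enumerate}
The table can be written down in polynomial time. The block of $v$ has exactly $K$ copies. By Lemma~\ref{lem:gates}(c), $\beta_p>0$ if $f<\tau-1$, and $\beta_p<0$ if $f>\tau+1$.

\smallskip
\emph{Step 1: an unsatisfiable circuit gives $\A_p=\emptyset$.}
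Fix any $c>0$, and declare the input $A_k$ true if $A_k>0$. We claim that a node of depth $d$ is true if its value exceeds $3d$, and false if its value is below $-3d$. This is clear for $d=0$. If a gate has value above $3d$, Lemma~\ref{lem:gates}(a) shows that both its inputs are below $-3(d-1)$, and hence false. If its value is below $-3d$, then one input is above $3(d-1)$, and hence true. This proves the claim. For an unsatisfiable circuit we get $f\le3\nu<\tau-1$, so $\beta_p>0$ for all $c$.

\smallskip
\emph{Step 2: a range of $c$ in which all gates except $v$ are accurate.}
By Lemma~\ref{lem:gates}, $|C_0|\le\tau+2$ and $|C_{j+1}|\le4|C_j|+18$ for every $c$. Therefore
\begin{equation}\label{eq:Cbound}
|C_j|+6\le4^j(\tau+8),
\end{equation}
and all coefficients in (1) have modulus at most $2\cdot4^J\tau$. Put $c^*=28K/(4^J\tau)$. The blocks in (1) have at least $\Lambda K$ copies, and $56K\le\Lambda K/4$. So these coefficients are accurate for $c\le c^*$. Then $|C_0-\tau|\le2$ and $|C_{j+1}-4C_j|\le18$, which yields
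\begin{equation}\label{eq:C}
|C_j-4^j\tau|+6\le8\cdot4^j\qquad(c\le c^*).
\end{equation}

Write $H_k=4^k\tau/2$. Since $|v|\le|C_J|+3$ is bounded, $v$ is accurate for small $c$, and then $|A_{n+2}|\le3$. On the other hand, \eqref{eq:block} gives $c|v|\le7K$ for all $c$. At $c=c^*$ this implies
\[
A_{n+2}\ge4^J(\tau-8-\tau/4)>H_{n+2}.
\]
So there is a least $c_1\in(0,c^*)$ at which $|A_{n+2}|=H_{n+2}$.

Let $c\le c_1$. Lemma~\ref{lem:gates}(a) and \eqref{eq:Cbound} give $|A_k|\le|A_{k+1}|+4^k(\tau+8)$, and hence $|A_k|\le4^{n+2}\tau$ for all $k$. Every gate in (3) and (4) therefore has modulus at most $4^{n+2}\tau+3\nu+6\le4^{n+3}\tau$. Since $c^*\cdot4^{n+3}\tau\le28/4^4<\frac14$, all these gates are accurate.

\smallskip
\emph{Step 3: every assignment occurs.}
For $c\le c_1$ and $2\le k\le n+1$, accuracy gives $\bigl|w_k+|A_{k+1}|\bigr|\le6$. With \eqref{eq:C} we obtain
\[
\bigl|A_k-4^k\tau+|A_{k+1}|\bigr|\le8\cdot4^k .
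\]
As $k\ge2$ and $\tau>27$, it follows that
\begin{equation}\label{eq:fold}
|A_{k+1}|\le2\tau\ \Longrightarrow\ A_k\ge H_k,
\qquad
|A_{k+1}|\ge H_{k+1}\ \Longrightarrow\ A_k\le-H_k .
\end{equation}
Suppose that $|A_{k+1}|$ takes both values $2\tau$ and $H_{k+1}$ on a compact interval in $(0,c_1]$. By \eqref{eq:fold} and continuity, $A_k$ maps one compact subinterval onto $[2\tau,H_k]$ and another onto $[-H_k,-2\tau]$. The hypothesis holds for $A_{n+2}$ by Step 2. Descending in $k$, we find for every sign pattern a $c\le c_1$ at which $A_2,\dots,A_{n+1}$ have these signs and modulus at least $2\tau$.

\smallskip
\emph{Step 4: a satisfiable circuit gives $\A_p\ne\emptyset$.}
At such a $c$, accuracy and induction show that a node of depth $d$ has modulus at least $2\tau-3d$, and is positive exactly when it is true. A satisfying assignment thus gives $f\ge2\tau-3\nu>\tau+1$, so $\beta_p<0$. For large $c$, \eqref{eq:score} gives $|f|\le N/c<\tau-1$, so $\beta_p>0$. The path takes both signs, and hence $\A_p\ne\emptyset$.
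\end{proof}

\begin{remark}
These tables also satisfy $\hb_p(0)\ne0$. Every occupied cell contains both labels and the design has full rank, so the path converges to a unique unpenalized estimate. For small $c$ we have $|A_{n+2}|\le3$, so \eqref{eq:fold} gives $|A_k|\ge H_k\ge2\tau$ for all $k\le n+1$. As in Step 4, $|f|\ge2\tau-3\nu>\tau+2$. In the limit, $\hb_p(0)=\tau-\beta_0-f\ne0$.
\end{remark}

\section{Conclusion and Outlook}

For two binary features, the description of pathological regimes in \cite{WL} extends to every canonical link, and with an intercept the link affects only the position of the threshold. For $p$ features, ridge regimes are still governed by one polynomial of degree at most $p-1$. Logistic regimes have $2^{\Theta(p^2)}$ components in the worst case, and detecting them is NP-hard.

Two questions remain open. First, Theorem~\ref{thm:count} determines the order of $\log_2\Gamma(p)$, but leaves a gap between the constants $1/8$ and $5/2$. Second, both logistic constructions use very large counts. We give no bound on the sample size in Theorem~\ref{thm:count}, and Theorem~\ref{thm:hard} relies on counts written in binary. It would be interesting to know what survives when $N$ is polynomial in $p$.

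\end{document}
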